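# Tight bounds on the learning process of real-time search with bounded trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A search agent that solves the same problem repeatedly should improve its route without letting any one trial become expensive. Shimbo and Ishida proved that an agent can keep each trial within a factor $1+\delta$ of its current route and still converge to an optimal route, provided that $\delta\ge2$. Their theorem gives no rate and does not cover smaller $\delta$. We settle both questions for undirected state spaces with arbitrary positive action costs. Convergence to within a factor $1+\varepsilon$ of the optimum can be guaranteed if and only if $\delta\ge2/(1+\varepsilon)$, and look-ahead of depth one suffices. If $\delta$ exceeds this threshold by $\sigma\in(0,1]$, an agent that keeps a map converges at total cost $O(U_1+M/\sigma)$. Here $U_1$ is the cost of the initial route and $M$ is the cost of a minimum spanning tree of the non-goal states. At $\delta=2$, its route after $i$ trials is within $O(M/i)$ of optimal. Matching lower bounds hold even for randomized agents.

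*Keywords:* Real-time heuristic search; Convergence process; Safe exploration; Piecemeal exploration; Lower bounds

## 1. Introduction

Learning Real-Time A\* (LRTA\*) [12] finds optimal routes through repeated trials, but a good trial may be followed by a very poor one. Shimbo and Ishida [14] addressed this with *upper-bounded LRTA\**, in which a trial costs at most $1+\delta$ times the current upper bound on the solution cost. Their main theorem says that the algorithm still converges to optimal routes when $\delta\ge2$.

Two issues remain. A user who cannot afford trials three times as costly as the known route obtains no guarantee of learning. A user who can afford them is not told how long learning takes. We resolve these issues with two methods.

The first, *retreating search*, works in the model of [14]: it stores a constant number of values per state and looks only at adjacent states. It converges to within a factor $1+\varepsilon$ of the optimum whenever $\delta\ge2/(1+\varepsilon)$, and it uses at most one exploring trial per edge. No agent can give this guarantee for a smaller $\delta$. The guarantee of [14] is the case $\varepsilon=0$, without the bound on the number of trials.

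The second, *excursion search*, also learns at the optimal worst-case rate (Theorem 4.9). For example, with $\delta=3$ and $\varepsilon=0$, the whole learning process costs a constant times the initial route plus a minimum spanning tree. Upper-bounded LRTA\* can exceed this by a factor proportional to the number of states. Excursion search senses only adjacent states, but it keeps a map and uses polynomial rather than constant time per move.

Excursion search builds on the recent constant-competitive graph exploration algorithm of Baligács, Coester and Zbysiński [2]. That algorithm needs one uninterrupted walk, whereas a bounded trial must break off, and the next trial may have to resume somewhere else. Our main technical result (Theorem 4.8) shows that exploration can be restarted at arbitrary unexplored places with only a constant-factor loss.

Section 2 fixes the model and examines upper-bounded LRTA\*. The two methods are developed in Sections 3 and 4, and Section 5 proves the lower bounds. Sections 6 and 7 discuss earlier work and open questions.

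## 2. Upper-bounded LRTA\*

### 2.1. State space and performance measures

The state space is a finite simple undirected graph with positive action costs $k(x,y)$, a set of goal states, and a non-goal initial state $s$. A goal is reachable from $s$, and $h^*$ denotes the least cost of reaching one. An admissible heuristic $h_0\ge0$ is given, which may be identically zero.

At a state, the problem solver observes the neighbors, the costs of moving to them, their heuristic values, and which of them are goals. A *trial* starts at $s$ and ends on entering a goal. We write $c(i)$ for the cost of trial $i$.

Let $H$ be the subgraph induced by the non-goal states that can be reached from $s$ without entering a goal. It has $n$ states and $m$ edges, and $M$ is the cost of its minimum spanning tree. The solver knows none of these numbers.

As in [14], a route to a goal is supplied by prior knowledge or by a preliminary run. At the start of trial $i$ the solver holds a route, the *incumbent*, and an upper bound $U_i$ on its cost, where $\infty>U_1\ge U_2\ge\cdots$.

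**Definition 2.1.** A solver is *$\delta$-safe* if $c(i)\le(1+\delta)U_i$ for every trial in every state space (with probability one, if it is randomized). A trial is *$\varepsilon$-optimal* if it costs at most $(1+\varepsilon)h^*$. The *learning cost* $L_\varepsilon$ is the total cost of all trials up to and including the last one that is not $\varepsilon$-optimal. It is infinite if there are infinitely many such trials.

For $\delta>0$ and $\varepsilon\ge0$ we put

$$r=\frac1{1+\varepsilon},\qquad \sigma=\min\{1,\ \delta-2r\},$$

and call $\sigma$ the *slack*. A quotient with denominator $\sigma=0$ is read as $\infty$.

### 2.2. The algorithm

Upper-bounded LRTA\* represents the incumbent by upper estimates $u(x)$, and $U_i$ is the value of $u(s)$ when trial $i$ starts. The estimates vanish at goals, and every non-goal $x$ has a neighbor $y$ with $u(x)\ge k(x,y)+u(y)$. These properties are preserved by the update

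$$u(x)\leftarrow\min\{u(x),\ k(x,y)+u(y)\}\tag{1}$$

for adjacent $x,y$. A *$u$-path* moves at each step to a neighbor minimizing $k(x,y)+u(y)$. From $s$ it reaches a goal at cost at most $u(s)$ [14, Propositions 4.3 and 4.5].

The algorithm also keeps lower estimates $h$, initially $h_0$. At $x$ it applies (1) in both directions to the incident edges and raises $h(x)$ to $\min_y[k(x,y)+h(y)]$ if that is larger. It then moves to a neighbor minimizing $k(x,y)+h(y)$, among those for which $k(x,y)+u(y)$ fits into the unspent part of $(1+\delta)U_i$.

**Theorem 2.2** (Shimbo and Ishida [14, Theorems 4.10 and 4.14]). *Upper-bounded LRTA\* is $\delta$-safe. If $\delta\ge2$, its learning cost $L_0$ is finite.*

### 2.3. The learning process of upper-bounded LRTA\*

The learning cost can be large even when the whole state space is cheap to tour.

**Proposition 2.3.** *For every $\delta\ge2$ and $n\ge3$, there is a state space with $U_1=M=1$ in which upper-bounded LRTA\* has $L_0\ge n-2$.*

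**Proof.** Join $s$ to a goal at cost $1$, and to $n-1$ leaves at cost $\eta=1/(n-1)$ each. Let $h_0=0$ and $u(s)=1$. Every leaf fits into the allowance on the first move. Hence a trial is optimal only if $h(x)\ge1-\eta$ for all leaves $x$ when it starts.

The updates preserve $h(s)\le\eta+h(x)$ for every leaf $x$. A visit to $x$ therefore raises $h(x)$ by at most $2\eta$, which is the cost of the visit. The trials before the first optimal one thus cost at least $(n-1)(1-\eta)=n-2$. $\square$

## 3. Real-time search with retreats

In this section we take $h_0$ to be consistent, that is, $h_0(x)\le k(x,y)+h_0(y)$ on every edge. The zero heuristic is always available, so this does not restrict the state space.

### 3.1. The retreating search algorithm

The solver grows a tree of *expanded* states, initially $\{s\}$. An expanded state $x$ stores its parent, the cost $g(x)$ of its tree path from $s$, and a value $F(x)$. Initially $g(s)=F(s)=0$. Goals are never expanded. Define

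$$\operatorname{key}(x)=\min\Big\{\min_{y\text{ unexpanded neighbor of }x}[g(x)+k(x,y)+h_0(y)],\ \min_{y\text{ child of }x}F(y)\Big\},$$

where an empty minimum is $\infty$. Computing this needs look-ahead of depth one. Ties are broken by a fixed order.

**Algorithm 1** (*One trial of retreating search*).

1. Set $\varphi\leftarrow\operatorname{key}(s)$. If $\varphi\ge r\,u(s)$, go to step 4.
2. Descent: While the current state $x$ has $\operatorname{key}(x)=\varphi$, move to the neighbor $y$ attaining the key. If $y$ is a goal, the trial ends. If $y$ is an unexpanded non-goal, expand it as a child of $x$ and leave the loop.
3. Retreat: Follow parents back to $s$. At every state $x$ on this path, both ends included, *refresh* $F(x)\leftarrow\operatorname{key}(x)$ and apply (1) for all neighbors $y$.
4. Follow a $u$-path from $s$ to a goal.

### 3.2. Safety and convergence

**Lemma 3.1.** *In every trial $\varphi\le h^*$, and the descent costs at most $\varphi$.*

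**Proof.** We first show that $F(x)\le\operatorname{key}(x)$ is preserved. A refresh can only raise $F(x)$, and so can only raise the key of the parent. When $y$ is expanded, consistency gives $F(y)=\operatorname{key}(y)\ge g(y)+h_0(y)$. Thus the term for $y$ in the key of its parent does not decrease, and its terms in other keys disappear.

It follows, by passing up the tree, that $\varphi\le g(x)+k(x,y)+h_0(y)$ for every expanded $x$ and unexpanded neighbor $y$. Each expansion uses a pair for which equality holds. The expansions are therefore those of A\* with a consistent heuristic, and $g$ is the exact distance from $s$ in $H$ [10]. Taking $y$ to be the first unexpanded state on an optimal route gives $\varphi\le h^*$.

By induction, $F(x)\ge g(x)$ for every expanded $x$. The descent follows tree edges and ends either at a state with $F(x)=\varphi$, or just after an edge with $g(x)+k(x,y)+h_0(y)=\varphi$. In both cases it costs at most $\varphi$. $\square$

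**Theorem 3.2.** *Retreating search satisfies*

$$c(i)\le U_i+2\min\{h^*,\ rU_i\},$$

*and so is $\delta$-safe whenever $\delta\ge2/(1+\varepsilon)$. Every trial after the first $m$ is $\varepsilon$-optimal. In particular, $L_\varepsilon\le3mU_1$.*

**Proof.** A descent occurs only if $\varphi<rU_i$. The descent and the retreat each cost at most $\varphi$, and step 4 costs at most $U_i$. Lemma 3.1 now gives the bound on $c(i)$.

A trial without a retreat either reaches a goal in the descent, at cost at most $h^*$, or has $u(s)\le\varphi/r\le(1+\varepsilon)h^*$. It is $\varepsilon$-optimal and changes no stored value, so all later trials repeat it.

It remains to count retreats. Charge a retreat that follows an expansion to the new tree edge. Any other retreat starts at a state $x\ne s$ with $\operatorname{key}(x)\ne F(x)$. A change of $\operatorname{key}(x)$ caused by a child is followed by a refresh of $x$ in the same trial. Hence, since the last refresh of $x$, some neighbor $y$ has been expanded with another parent. Charge the non-tree edge $\{x,y\}$.

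This edge can be charged only from its earlier expanded end, and only at the first refresh of that end after the other end is expanded. So no edge of $H$ is charged twice. $\square$

## 4. Search with bounded excursions

Retreating search expands at most one state per trial. We now use the unspent allowance for an *excursion* from the newly expanded state.

### 4.1. Clusters and eligible edges

The clusters of this subsection and the arguments for Lemmas 4.2–4.4 are due to Baligács, Coester and Zbysiński [2]. We add a weight limit and *forced* discoveries, which bypass their rules. We give the proofs to show that the lemmas survive both additions.

Round each cost $k(e)$ in $H$ up to a power of two, called the *weight* $w(e)$. The minimum spanning tree of $H$ under $w$ has weight $M_w\le2M$. Until Section 4.4, all lengths refer to $w$. Put $\gamma=64$ and $\beta=6\gamma$.

For a power of two $W$, a path in $H$ is *$W$-light* if its length is less than $\gamma W$ and each of its edges has weight less than $W$. A single state counts as such a path.

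**Definition 4.1.** A set of edges of $H$, each with a designated end, is *separated* if for every $W$:

- (i) no $W$-light path joins the two ends of a member of weight $W$;
- (ii) no $W$-light path joins the designated ends of two distinct members of weight $W$.

**Lemma 4.2** ([2, Theorem 9]). *A separated set has total weight at most $8M_w$.*

**Proof.** See Appendix A. $\square$

Let $S$ be the set of expanded states, initially $\{s\}$. Let $d$ be the distance in the subgraph induced by $S$. It never increases as $S$ grows. A *boundary edge* $e$ is an edge of $H$ with ends $x_e\in S$ and $y_e\notin S$. It is *dominated* if some boundary edge $f$ satisfies

$$w(f)<w(e)\quad\text{and}\quad d(x_e,x_f)+w(f)\le\beta w(e).$$

A state is *$W$-settled* if every $W$-light path starting from it lies in $S$. If $e$ is an undominated boundary edge of weight $W$, then

$$\text{every }z\in S\text{ with }d(x_e,z)\le5\gamma W\text{ is }W\text{-settled}.\tag{2}$$

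Otherwise the first boundary edge on a $W$-light path from $z$ would dominate $e$. Taking $z=x_e$ shows that an undominated boundary edge satisfies condition (i).

For each *scale* $W$, the solver keeps disjoint subsets of $S$ called *clusters*, arranged in sequences called *chains*. Initially there are none. A cluster at either end of its chain is an *end cluster*, and the others are *interior*. An end cluster may hold one edge as its *reference*.

The solver also has a weight limit $\tau$, which never increases. An edge is *small* if its weight is at most $\tau$. A boundary edge $e$ is *eligible* if it is small and undominated, and $x_e$ lies in no interior cluster of scale $w(e)$.

States enter $S$ by *discoveries*, which are of two kinds.

- A *regular discovery* uses an eligible edge $e$, say of weight $W$. If $x_e$ is in no cluster of scale $W$, create one as a chain by itself, and call $e$ *initial*. The new cluster consists of all states of $S$ within distance $\gamma W$ of $x_e$ that are in no cluster of that scale. In either case, make $e$ the reference of the cluster containing $x_e$. Its previous reference, if any, is *replaced*. Then add $y_e$ to $S$.
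- A *forced discovery* uses any boundary edge $e$ and simply adds $y_e$ to $S$.

Every discovery ends with two operations at each scale $W$. First, delete each cluster that contains no end $x_f$ of a boundary edge $f$ of weight $W$, splitting its chain there. Second, while two clusters in different chains have references $e,f$ with $d(y_e,y_f)<\gamma W$, *join* the chains at these clusters and clear both references.

Two states of one cluster of scale $W$ are within distance $2\gamma W$. By the joining rule, two states of consecutive clusters are within distance $(5\gamma+2)W$.

**Lemma 4.3.** *If an edge $e$ becomes eligible through the discovery of a state $y$, then $d(y,x_e)\le\beta w(e)$.*

**Proof.** Let $W=w(e)$. If $e$ is a new boundary edge, then $x_e=y$. If $e$ was dominated by $f$, then $f$ has ceased to be a boundary edge. Hence $y_f=y$, and the definition of domination gives the bound.

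Otherwise $x_e$ was in an interior cluster. That cluster survives because of $e$, so an adjacent cluster has been deleted. The deleted cluster contained $x_f$ for an edge $f$ of weight $W$ with $y_f=y$. Thus $d(y,x_e)\le(5\gamma+3)W\le\beta W$. $\square$

**Lemma 4.4.** *In any sequence of regular and forced discoveries, the scales of all created clusters sum to at most $8M_w$. The edges of all regular discoveries weigh at most $56M_w$.*

**Proof.** Every edge of a regular discovery satisfies (i), by (2).

The initial edges are separated, with designated ends $x_e$. Suppose that $e$ and a later $f$ are initial edges of weight $W$, and that a $W$-light path joins $x_e$ to $x_f$. By (2), this path lies in $S$ when $e$ is used. So $x_f$ is in a cluster of scale $W$ once the cluster of $e$ is created. That cluster survives while $f$ is a boundary edge, so $f$ cannot be initial. Lemma 4.2 gives the first claim.

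The replaced edges form two separated sets, with designated ends $y_e$. Let $e$ have weight $W$, and consider the moment just before an edge $e'$ replaces it. Since $d(x_{e'},y_e)\le(2\gamma+1)W$, the state $y_e$ is $W$-settled by (2).

Suppose that $f$ has weight $W$, is replaced later, and has $y_f$ joined to $y_e$ by a $W$-light path. Then $y_f$ is already in $S$, so $f$ is a current reference, and $d(y_e,y_f)<\gamma W$. No join is possible at this moment, so $f$ is held at the other end of the same chain as $e$. There is thus at most one such $f$. Greedy coloring in reverse order of replacement gives the two sets, and the replaced edges weigh at most $16M_w$.

Suppose that $q$ clusters are created at scale $W$. A creation or deletion adds at most one chain and a join removes one, so there are at most $2q$ joins. An edge of a regular discovery that is never replaced is either cleared in a join or is the last reference of its cluster. There are at most $4q+q$ such edges. The total weight is therefore at most $16M_w+5\cdot8M_w$. $\square$

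### 4.2. The excursion procedure

Unfinished work is kept in a collection of stacks of states, which persists between trials. Initially there is one stack, $(s)$. Empty stacks are discarded. A state that occurs on a stack is *pending*. All walks between expanded states use $d$-shortest paths.

To *unwind* a stack, the solver starts at its top and repeats the following until the stack is empty. Let $z$ be the top.

- If some eligible $e$ has $d(z,x_e)\le\beta w(e)$, walk to $x_e$ and across $e$, make a regular discovery, and push $y_e$.
- Otherwise pop $z$, and then walk to the new top if there is one.

For $z\in S$, define

$$\psi(z)=\min\Big\{\min_{p\text{ pending}}d(z,p),\ \min_{f\text{ small boundary edge}}[d(z,x_f)+2\beta w(f)]\Big\}.$$

An edge $f$ attaining this minimum is undominated. Indeed, a dominating edge $f'$ would be small and would satisfy $d(z,x_{f'})<d(z,x_f)+\beta w(f)$ and $2\beta w(f')\le\beta w(f)$.

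**Algorithm 2** (*Excursion with budget $\Delta>0$*). The solver has just crossed a boundary edge to a state $v\notin S$. Set $\tau\leftarrow\Delta/(16\beta)$ and $z\leftarrow v$.

1. Make a forced discovery of $z$. Create a new stack $(z)$ and unwind it, which ends at $z$.
2. Compute $\psi(z)$. If $z=v$ and $\psi(z)>2\beta\tau$, stop. The excursion is *isolated*.
3. If an edge $f$ attains $\psi(z)$, walk to $x_f$ and across $f$, set $z\leftarrow y_f$, and go to step 1.
4. Otherwise walk to a pending state $p$ attaining $\psi(z)$. Take a stack $(z_0,\dots,z_l)$ with $z_j=p$, and split it into $(z_0,\dots,z_j)$ and $(z_l,\dots,z_j)$, both with top $p$. Unwind the first, walk back to $p$, unwind the second, and stop. The excursion is *completed*.

Before each walk, including its crossing of a boundary edge if it has one, the solver checks whether the walk would bring the total length of the excursion above $\Delta$. If so, it *refuses* the walk and stops, leaving the stacks as they are. The excursion is then *interrupted*.

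Each pass through step 1 expands a new state, so an excursion terminates. The proof of Lemma 4.7 shows that $\psi(z)$ is finite whenever step 3 is reached. From now on we consider any finite sequence of excursions with non-increasing budgets.

**Lemma 4.5.** *Whenever step 2 is reached, every eligible edge $e$ has a pending state within distance $\beta w(e)$ of $x_e$.*

**Proof.** This holds initially, since $s$ is pending. Every discovered state is put on a stack at once, which covers the newly eligible edges by Lemma 4.3. A state is popped only when it covers no eligible edge. Splitting a stack, lowering $\tau$ and decreasing distances all preserve the property. $\square$

### 4.3. The progress made by excursions

An excursion may begin far from every pending state, in a region where no edge is eligible. The next lemma shows that the chains then lead to further work, and that deleted clusters pay for the distance to it.

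**Lemma 4.6.** *Consider two consecutive executions of step 2 in one excursion. Let $\psi'$ be the function $\psi$ at the second. Let $D_W$ be the sum of the scales of the clusters of scale at most $W$ that are deleted between the two. If $e$ is a small boundary edge of weight $W$ at the first execution, then*

$$\psi'(x_e)\le3\beta W+\beta D_W.$$

**Proof.** Only a new stack is handled between the two executions, so every state pending at the first is pending at the second. Also $\psi'(x)\le d(x,x')+\psi'(x')$, with $d$ measured at either time. Eligibility, domination and chains below refer to the first execution. We use induction on $W$.

If $e$ is eligible, Lemma 4.5 gives $\psi'(x_e)\le\beta W$. If $e$ is dominated, apply the induction hypothesis to the dominating edge, whose weight is at most $W/2$. In both cases,

$$\psi'(x_e)\le\tfrac52\beta W+\beta D_{W/2}.\tag{3}$$

Otherwise $x_e$ lies in an interior cluster $C_0$. Let $C_0,\dots,C_j$ be the part of its chain that leads to an end cluster. Every state of $C_i$ is within distance $(i+1)\beta W$ of $x_e$.

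Suppose that one of these clusters survives until the second execution, and let $C_i$ be the first. It then contains an end of a boundary edge of weight $W$, and $iW\le D_W$. Hence

$$\psi'(x_e)\le(i+1)\beta W+2\beta W\le3\beta W+\beta D_W.$$

If none survives, then $(j+1)W\le D_W-D_{W/2}$. At the first execution, $C_j$ contained $x_f$ for a boundary edge $f$ of weight $W$. Since $C_j$ was an end cluster, $f$ was eligible or dominated, so (3) holds for $f$. Adding the distance $(j+1)\beta W$ from $x_e$ to $x_f$ completes the induction. $\square$

Call an edge $f$ crossed in step 3 *paid* if step 2 is next reached within the same excursion and $y_f$ is $w(f)$-settled at that moment.

**Lemma 4.7.** *The paid edges of all excursions weigh at most $8M_w$. In an excursion that is not isolated, the values $\psi_1,\psi_2,\dots$ computed in step 2 satisfy*

$$\sum_j\psi_j\le6\beta\tau+12\beta P+3\beta D,$$

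*where $P$ is the weight of its paid edges and $D$ is the sum of the scales of the clusters it deletes.*

**Proof.** A paid edge $f$ is undominated when crossed, so it satisfies (i). Its end $y_f$ is $w(f)$-settled before any later paid edge $f'$ is crossed, and at that time $y_{f'}\notin S$. So (ii) holds with designated ends $y_f$, and Lemma 4.2 gives the first claim.

Suppose that $\psi_{j+1}$ is computed. Then $\psi_j$ was attained by an edge $f$ of some weight $W\le\psi_j/(2\beta)$.

If $f$ is not paid, a $W$-light path from $y_f$ leaves $S$. Its first boundary edge has weight at most $W/2$, so

$$\psi_{j+1}\le\gamma W+\beta W\le\tfrac23\psi_j.$$

If $f$ is paid, Lemma 4.6 gives

$$\psi_{j+1}\le W+3\beta W+\beta D_W\le4\beta W+\beta D_W.$$

Since $\psi_1\le2\beta\tau$, all the values are finite. Summing over $j$ yields

$$\sum_j\psi_j\le2\beta\tau+\tfrac23\sum_j\psi_j+4\beta P+\beta D,$$

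which is the second claim. $\square$

**Theorem 4.8** (Progress of excursions). *Let $C=10^6$. Perform excursions with budgets $\Delta_1\ge\Delta_2\ge\dots\ge\Delta_N>0$, each entered through an arbitrary current boundary edge. After at most two excursions are omitted, the remaining budgets sum to at most $CM$.*

**Proof.** We sum the limits $\tau_i=\Delta_i/(16\beta)$ over the three kinds of excursion.

*Interrupted excursions.* A push during unwinding creates a *link* between two consecutive stack entries. Give it the length of the walk that preceded the push. This length is at most $(\beta+1)w(e)$ for the edge $e$ used, and it remains an upper bound on the distance between the two entries. Splitting preserves links, and a pop destroys the top link if there is one. By Lemma 4.4, all links ever created have total length at most $56(\beta+1)M_w$.

Let $\Lambda^+$ and $\Lambda^-$ be the total lengths of the links created and destroyed in an interrupted excursion. Its walks, including the refused one, are bounded as follows.

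- The walks to a minimizer of $\psi$ have total length at most $\sum_j\psi_j$.
- The performed walks to regular discoveries have total length $\Lambda^+$. A refused walk of this kind has length at most $(\beta+1)\tau\le2\beta\tau$.
- The walks after pops have total length at most $\Lambda^-$. This covers a refused walk too, because the pop comes first.
- The walk back to $p$ in step 4 has length at most $\Lambda^-$, because the links of the first stack have been destroyed.

These lengths sum to more than $\Delta=16\beta\tau$. Lemma 4.7 therefore gives

$$8\beta\tau<12\beta P+3\beta D+\Lambda^++2\Lambda^-.$$

By Lemmas 4.4 and 4.7, the right-hand sides sum to at most

$$\big(96\beta+24\beta+168(\beta+1)\big)M_w\le289\beta M_w.$$

So the limits of the interrupted excursions sum to at most $37M_w$.

*Completed excursions.* There is one stack initially. A completed excursion lowers the number of stacks by one, an isolated excursion leaves it unchanged, and an interrupted excursion raises it by at most one. For $j\ge2$, the $j$th completed excursion thus comes after the $(j-1)$st interrupted one, and its limit is no larger. Omitting the first completed excursion leaves a sum of at most $37M_w$.

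*Isolated excursions.* After an isolated excursion from $v_i$, every state within distance $\tau_i$ of $v_i$ in $H$ belongs to $S$. Otherwise the first boundary edge on a shortest path to such a state would give $\psi(v_i)\le2\beta\tau_i$. Later excursions start outside $S$. Hence the starting states of two isolated excursions $i<j$ are more than $\tau_i=\max\{\tau_i,\tau_j\}$ apart.

If there is exactly one isolated excursion, omit it. If there are several, order their starting states along a closed walk of length $2M_w$ around a minimum spanning tree. Each $v_i$ is more than $\tau_i$ from its successor, so the limits sum to at most $2M_w$.

Altogether, the remaining budgets sum to at most $16\beta\cdot76M_w\le16\cdot384\cdot152\,M\le CM$. $\square$

### 4.4. Convergence of excursion search

We return to the true costs $k$. The incumbent is now the cheapest route formed from the supplied route and the edges seen so far, and $U_i$ is its cost. For a boundary edge $e$, let $g(e)$ be the least cost of going from $s$ to $x_e$ within $S$ and then crossing $e$. Put $\varphi_0=0$.

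**Algorithm 3** (*Trial $i$ of excursion search*).

1. Choose a boundary edge $e$ minimizing $g(e)+h_0(y_e)$, and set $\varphi_i\leftarrow\max\{\varphi_{i-1},\ g(e)+h_0(y_e)\}$. If there is no boundary edge, set $\varphi_i\leftarrow\infty$.
2. If $\varphi_i<rU_i$, the trial is *exploring*. Go to $y_e$ at cost $g(e)$, make an excursion with budget
$$\Delta_i=\min\{U_i/2,\ \delta U_i/2-\varphi_i\},$$
and retrace the walk to $s$.
3. Follow the incumbent to a goal. This step does not change $S$.

**Theorem 4.9** (Convergence of excursion search). *Suppose that $\delta\ge2/(1+\varepsilon)$. Then excursion search is $\delta$-safe and has the following properties.*

1. *For every $i\ge3$,*
$$U_i\le(1+\varepsilon)\Big(h^*+\frac{2CM}{i-2}\Big).$$
2. *The exploring trials come first, and all later trials are $\varepsilon$-optimal. The number of exploring trials is at most*
$$\min\Big\{n-1,\ 2+\frac{2CM}{\sigma h^*}\Big\}.$$
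3. *The learning cost satisfies*
$$L_\varepsilon\le\min\Big\{4nU_1,\ 8U_1+\frac{8CM}{\sigma}\Big\}.$$

**Proof.** Since $k\le w$ and $g(e)\le\varphi_i$, an exploring trial costs at most $2\varphi_i+2\Delta_i+U_i$. This is at most $(1+\delta)U_i$, and also at most $4U_i$. Any other trial costs $U_i$. The algorithm is therefore $\delta$-safe.

Suppose that $U_i>h^*$. An optimal route then contains a non-goal state outside $S$, since otherwise all its edges would have been seen. Its first boundary edge has $g(e)+h_0(y_e)\le h^*$. The same held in all earlier trials, so

$$U_i>h^*\quad\Longrightarrow\quad\varphi_i\le h^*.\tag{4}$$

A non-exploring trial has $\varphi_i\ge rU_i$, and (4) gives $U_i\le(1+\varepsilon)h^*$.

The sequence $\varphi_i$ is non-decreasing and $U_i$ is non-increasing. Hence the exploring trials come first and their budgets are non-increasing. The budgets are positive because $\delta U_i/2\ge rU_i>\varphi_i$. Theorem 4.8 thus applies to every initial segment of the exploring trials.

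For part 1, we may assume that $rU_i>h^*$, so that trial $i$ is exploring. By (4),

$$\Delta_i\ge\min\{U_i/2,\ rU_i-h^*\}\ge(rU_i-h^*)/2.$$

Theorem 4.8 gives $(i-2)\Delta_i\le CM$, and part 1 follows.

Each exploring trial expands a new state, so there are at most $n-1$ of them. Each also has $\Delta_i\ge\sigma U_i/2$, because $\varphi_i<rU_i$. By Theorem 4.8, the values $U_i$ of all but two exploring trials sum to at most $2CM/\sigma$. Part 2 now follows from $U_i\ge h^*$, and part 3 from $c(i)\le4U_i\le4U_1$. $\square$

For $\delta=2$ and $\varepsilon=0$, part 1 reads $U_i-h^*=O(M/i)$. For every fixed $\delta>2$, part 3 gives exact convergence at total cost $O(U_1+M)$.

### 4.5. Variation: exploring with a limited fuel tank

Theorem 4.8 makes no use of goals, so it also applies to the task of visiting every state.

**Corollary 4.10.** *Consider an unknown connected undirected graph with positive edge costs and minimum spanning tree cost $M$. Suppose that the largest distance $R$ from $s$ is given, and let $0<\alpha\le1$. All states can be visited by round trips from $s$, each of cost at most $2(1+\alpha)R$, at total cost $O(M/\alpha)$. This is within a factor $O(1/\alpha)$ of the best tour computed with full knowledge of the graph.*

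**Proof.** While a boundary edge exists, one has $g(e)\le R$. Cross it, make an excursion with budget $\alpha R$, and retrace the walk. By Theorem 4.8, there are at most $2+CM/(\alpha R)$ trips. Each costs at most $2(1+\alpha)R\le4R$, and $R\le M$. Every tour costs at least $M$. $\square$

## 5. Evaluation

We now compare the two methods with all $\delta$-safe solvers, allowing randomization and unlimited memory and computation. The proofs use only $c(i)\le(1+\delta)U_1$. In each construction, $h_0=0$ and the supplied route is a single edge from $s$ to a goal. We scale its cost to $U_1=1$.

### 5.1. The threshold on $\delta$

**Theorem 5.1.** *If $\delta<2/(1+\varepsilon)$, there is a state space in which no $\delta$-safe solver ever makes an $\varepsilon$-optimal trial.*

**Proof.** Choose $a,\eta>0$ with $\delta/2<a<a+\eta<r$, and join $s$ to a state $x$ at cost $a$. If $x$ is a dead end, a trial that visits it costs at least $1+2a>1+\delta$. So a safe solver never visits $x$.

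Now join $x$ to a second goal at cost $\eta$. This change cannot be observed without visiting $x$, so the solver behaves as before. Every trial costs at least $1>(1+\varepsilon)(a+\eta)=(1+\varepsilon)h^*$. $\square$

### 5.2. The cost of learning

**Theorem 5.2.** *Let $\sigma\ge0$, $n\ge7$ and $2rU_1\le M\le(n-1)rU_1/3$. For every $\delta$-safe solver, there is a state space with these values of $n$, $M$ and $U_1$, in which $H$ is a tree and*

$$\mathbb E\,L_\varepsilon\ \ge\ \frac1{32}\min\Big\{nU_1,\ \frac M\sigma\Big\}-U_1.$$

*If $\sigma=0$, there is also such a space in which, with probability at least $1/2$,*

$$U_i\ge(1+\varepsilon)\Big(h^*+\frac M{4n}\Big)\qquad\text{for all }i\le(n-2)/4.$$

**Proof.** Put $N=n-2$, $b=(M-r)/(N-2)$ and $a=r-2b$. Then $0<b\le r/3$ and $Nb\ge M/2$.

In the space $\Sigma_0$, the state $s$ is joined to a hub at cost $a$, and the hub is joined to leaves $x_1,\dots,x_N$ at cost $b$ each. The space $\Sigma_j$ has in addition an edge of cost $b/2$ from $x_j$ to a second goal. In all these spaces, $H$ is a tree of cost $a+Nb=M$. For $j\ge1$ we have $h^*=r-b/2$, so a trial of cost at least $1$ is not $\varepsilon$-optimal.

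A trial in $\Sigma_0$ that visits $q\ge1$ leaves costs at least $1+2a+2bq$. Safety therefore gives

$$q\le2+\frac{\delta-2r}{2b}.\tag{5}$$

Fix the solver's random choices. Rank the leaves by their first visit in $\Sigma_0$, with unvisited leaves last. Choose $J$ uniformly from $\{1,\dots,N\}$. The runs in $\Sigma_0$ and $\Sigma_J$ agree until $x_J$ is visited. With probability at least $1/2$, the rank of $x_J$ exceeds $N/2$. Assume that it does.

If $x_J$ is never visited, then $L_\varepsilon=\infty$ and $U_i=1$ for all $i$. Otherwise let $T$ be the trial in which it is first visited.

If $\delta-2r\le1$, then (5) gives

$$T\ge\frac{N}{4+\sigma/b}\ge\min\Big\{\frac N8,\ \frac M{4\sigma}\Big\},$$

and $L_\varepsilon\ge T-1$. If $\delta-2r>1$, then $\sigma=1$, and the first $T$ trials cost at least $Nb/2\ge M/4$. All of them count towards $L_\varepsilon$, unless trial $T$ costs less than $1$.

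In both cases $L_\varepsilon\ge\frac1{16}\min\{n,M/\sigma\}-1$. Averaging over $J$ and the random choices proves the first claim.

If $\sigma=0$, then $T\ge N/4$. For $i\le T$ the solver knows no cheaper route than the supplied one, so $U_i=1=(1+\varepsilon)(h^*+b/2)$. Since $b/2\ge M/(4n)$, averaging proves the second claim. $\square$

Theorems 3.2 and 5.1 determine the threshold exactly. In the stated range of $M$, Theorem 5.2 matches Theorem 4.9(3) up to a constant factor and an additive $O(U_1)$. At zero slack it also shows that the bound $O(mU_1)$ of Theorem 3.2 and the rate $O(M/i)$ of Theorem 4.9(1) have the best possible order.

## 6. Related work

### 6.1. Learning in real-time search

The safety requirement, the upper estimates, and the idea of reserving enough allowance to walk back all come from Shimbo and Ishida [14]. They also tested a combination of upper bounds with weighted heuristics, without giving a threshold or a rate for it. Furcy and Koenig's FALCONS [9] and Bulitko and Lee's LRTS [5] speed up learning, but do not impose this bound on every trial. Blum and Chalasani [4] study improvement over repeated trips in a geometric setting.

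### 6.2. Felner et al.'s PHA\*

PHA\* [8] executes A\* with an agent that must travel to each state it expands. Retreating search follows this idea, and its backed-up values resemble those of Korf's recursive best-first search [13]. Our contribution in Section 3 is to arrange these ingredients into local trials that attain the exact threshold.

### 6.3. Piecemeal exploration

Betke, Rivest and Singh [3] introduced exploration by round trips of bounded length. Awerbuch et al. [1] gave a nearly linear bound for general graphs, and Duncan, Kobourov and Kumar [7] gave a bound linear in the number of edges. We borrow from [7] the principle of returning to the nearest unfinished place and doing enough work there to pay for the journey. Das, Dereniowski and Uznański [6] obtained a constant competitive ratio on weighted trees.

The agent of [1,7] must traverse every edge, whereas ours observes the neighbors of each visited state. With this sensing, Corollary 4.10 gives a bound in terms of the minimum spanning tree on all weighted graphs. We know of no earlier bound of this kind for trips of bounded length.

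### 6.4. Baligács, Coester and Zbysiński's exploration algorithm

Kalyanasundaram and Pruhs [11] asked whether an unknown weighted graph can be toured at cost $O(M)$. This was answered affirmatively in [2], for a single walk of unrestricted length. That algorithm decides where exploration continues, and its choice may lie beyond the reach of a safe trial. Its walk therefore cannot simply be cut into trials. The forced discoveries guided by $\psi$, the splitting of stacks, and the analysis in Section 4.3 are our additions.

## 7. Summary and future directions

We have determined what a search agent can learn when every trial must stay within a factor $1+\delta$ of its incumbent. The best limiting approximation factor that can be guaranteed is $\max\{1,2/\delta\}$, and look-ahead of depth one attains it. With positive slack $\sigma$, a map-building agent learns at cost $O(U_1+M/\sigma)$. At the threshold it approaches its limit at rate $O(M/i)$. Both bounds have optimal order in the worst case.

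Two limitations suggest further work. The constant $C$ is far too large to predict practical performance, and we have not tried to reduce it. We also do not know whether the bound $O(U_1+M/\sigma)$ can be attained by a solver that, like retreating search, reads only values stored at adjacent states.

## Appendix A. Proof of Lemma 4.2

The argument is that of [2], included for completeness.

Let $\mathcal F$ be a nonempty separated set. For a scale $W$, let $q_W$ be the number of members of weight $W$, and let $Z_W$ be the set of ends of members of weight at least $W$. Let $w_W$ be obtained from $w$ by doubling every weight that is at least $W$. We claim that every tree $T$ in $H$ containing $Z_W$ can be replaced by a tree $T'$ containing $Z_W$ such that

$$w_W(T)-w_{2W}(T')\ge W\big(q_W/2-|Z_W|/16\big).\tag{A.1}$$

If $q_W=0$, take $T'=T$. Otherwise prune $T$ until all its leaves are in $Z_W$. Cut it into paths at the states of $Z_W$ and at the branching states. There are fewer than $2|Z_W|$ paths. Remove the edges and inner states of each path whose $w_W$-length is at least $2W$.

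The remaining forest has weight less than $4W|Z_W|$, and all its edges are lighter than $W$. By (ii), designated ends of members of weight $W$ are at least $\gamma W$ apart within a component. Walking around a component of weight $\ell\ge\gamma W$ shows that it contains at most $2\ell/(\gamma W)$ of these ends. Such components together contain at most $|Z_W|/8$ of them. Every lighter component contains at most one, and by (i) the other end of that member lies in a different component.

Hence at least $q_W-|Z_W|/8$ members form a loopless multigraph on the components, in which distinct edges are assigned to distinct incident nodes. A connected part with $p\ge2$ nodes thus has at most $p$ edges, and a spanning tree of it has $p-1\ge p/2$ edges.

Insert these spanning trees, and restore just enough removed paths to obtain a tree $T'$. For each inserted edge, one removed path is left out. The edge has $w_{2W}$-weight $W$, and the path has $w_W$-length at least $2W$. Since $w_{2W}\le w_W$, this proves (A.1).

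Start from a minimum spanning tree, and apply (A.1) at each scale from the least weight in $\mathcal F$ to the greatest. This is possible because $Z_{2W}\subseteq Z_W$. The left-hand sides telescope to at most $2M_w$. Moreover $\sum_WW|Z_W|\le4w(\mathcal F)$, by summing a geometric series for each member. Therefore

$$2M_w\ge\tfrac12w(\mathcal F)-\tfrac14w(\mathcal F),$$

which gives $w(\mathcal F)\le8M_w$. $\square$

## References

[1] B. Awerbuch, M. Betke, R.L. Rivest, M. Singh, Piecemeal graph exploration by a mobile robot, *Inform. and Comput.* 152 (1999) 155–172.

[2] J. Baligács, C. Coester, M. Zbysiński, Constant-competitive online graph exploration, arXiv:2612.00170, 2026.

[3] M. Betke, R.L. Rivest, M. Singh, Piecemeal learning of an unknown environment, *Machine Learning* 18 (1995) 231–254.

[4] A. Blum, P. Chalasani, An online algorithm for improving performance in navigation, *SIAM J. Comput.* 29 (2000) 1907–1938.

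[5] V. Bulitko, G. Lee, Learning in real-time search: A unifying framework, *J. Artificial Intelligence Res.* 25 (2006) 119–157.

[6] S. Das, D. Dereniowski, P. Uznański, Energy constrained depth first search, arXiv:1709.10146, 2017.

[7] C.A. Duncan, S.G. Kobourov, V.S.A. Kumar, Optimal constrained graph exploration, *ACM Trans. Algorithms* 2 (2006) 380–402.

[8] A. Felner, R. Stern, A. Ben-Yair, S. Kraus, N. Netanyahu, PHA\*: Finding the shortest path with A\* in an unknown physical environment, *J. Artificial Intelligence Res.* 21 (2004) 631–670.

[9] D. Furcy, S. Koenig, Speeding up the convergence of real-time search, in: *Proc. AAAI-2000*, 2000, pp. 891–897.

[10] P.E. Hart, N.J. Nilsson, B. Raphael, A formal basis for the heuristic determination of minimum cost paths, *IEEE Trans. Systems Sci. Cybernet.* 4 (1968) 100–107.

[11] B. Kalyanasundaram, K.R. Pruhs, Constructing competitive tours from local information, *Theoret. Comput. Sci.* 130 (1994) 125–138.

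[12] R.E. Korf, Real-time heuristic search, *Artificial Intelligence* 42 (1990) 189–211.

[13] R.E. Korf, Linear-space best-first search, *Artificial Intelligence* 62 (1993) 41–78.

[14] M. Shimbo, T. Ishida, Controlling the learning process of real-time heuristic search, *Artificial Intelligence* 146 (2003) 1–41.
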